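# Evaluation complexity of non-convex optimization with two norms: nearly matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider functionals on a Hilbert space whose Hessian is bounded below and Lipschitz continuous with respect to a second, weaker norm. Assuming that the Gelfand numbers of the pair of norms are of order $n^{-\alpha}$, we determine, up to logarithmic factors, how many evaluations are needed in the worst case to find an approximately stationary point. Only evaluations of the functional and its derivatives are counted. For convex functionals the optimal error after $N$ evaluations is of order $N^{-7/2-3\alpha}$, up to a logarithmic factor which is absent if the weak norm is Hilbertian. With a single norm the optimal order is $N^{-7/2}$. The gain persists for moderate non-convexity and is at most logarithmic beyond an explicit threshold. The upper bounds are attained by cubic regularization algorithms. The lower bounds hold for randomized algorithms with any local information.

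**AMS MSC 2020:** 49M37, 90C26, 90C60

**Keywords:** optimization in function space, cubic regularization, oracle complexity, Gelfand numbers

## 1 Introduction

The cost of a Newton-type method depends on how far its quadratic model can be trusted. Cubic regularization expresses this trust by the third power of a norm. It goes back to Griewank [10] and was developed by Nesterov and Polyak [18], by Weiser, Deuflhard and Erdmann [24], and by Cartis, Gould and Toint [7].

With a single Hilbert norm the complexity of such methods is well understood. If the Hessian is Lipschitz continuous, $O(\varepsilon^{-3/2})$ evaluations yield a gradient of norm at most $\varepsilon$ [18, 7], also in infinite dimensions [9]. This is optimal [5]. For convex problems the optimal error after $N$ evaluations is of order $N^{-7/2}$. The upper bound is due to Monteiro and Svaiter [16], with a logarithm removed in [6, 12], and lower bounds were given in [1, 8].

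Schiela [21] observed that problems with partial differential equations have more structure. Their gradients are measured by a strong norm $\|\cdot\|$, but negative curvature and third order remainders are controlled by a weaker norm $|\cdot|$. He proposed to adapt the cubic term accordingly and proved global and local convergence. His analysis does not say whether the second norm makes a problem cheaper to solve, or by how much.

We answer this question. Suppose that the Gelfand numbers of the pair of norms are of order $n^{-\alpha}$, and put

$$\theta:=\frac{2}{7+6\alpha}.$$

Let the Hessian be bounded below by $-\gamma$ and Lipschitz continuous with constant $L$, both in the weak norm. Let $\Delta$ bound the initial optimality gap. For large $L\Delta^2/\varepsilon^3$, the worst case number of evaluations needed to reach $\|f'_x\|\le\varepsilon$ is as follows, up to powers of $\log(L\Delta^2/\varepsilon^3)$.

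| non-convexity | evaluations |
|---|---|
| $\gamma\le\varepsilon^2/\Delta$ | $(L\Delta^2/\varepsilon^3)^\theta$ |
| $\varepsilon^2/\Delta\le\gamma\le\sqrt{L\varepsilon}$ | $(\gamma\Delta/\varepsilon^2)\,(L\varepsilon/\gamma^2)^\theta$ |
| $\gamma\ge\sqrt{L\varepsilon}$ | $\Delta\sqrt L\,\varepsilon^{-3/2}$ |

A single norm corresponds to $\theta=2/7$. So compactness lowers the exponent when nonlinearity dominates non-convexity, in the sense that $L\varepsilon\gg\gamma^2$. It does not lower the exponent $3/2$ that appears if $\varepsilon\to0$ with $\gamma>0$, $L$ and $\Delta$ fixed. For convex semi-linear elliptic energies with Lipschitz continuous second derivative in dimension $d\le3$, we obtain the rate $N^{-3-3/d}$ in place of $N^{-7/2}$.

Our algorithm combines cubic steps at extrapolated points, as in [16], with cuts through the centroid of a Gaussian measure. This is a variant of the center of gravity method (cf. [17]). Connections between cutting planes and smooth or accelerated methods appear in [3, 27]. The error model is corrected by space dilations in the spirit of Shor [22]. If $\alpha<1/2$, these corrections make knowledge of the weak norm itself unnecessary. Spectral decay was used in [13] to reduce the number of gradient calls, but the bound given there for general convex functions retains the exponent $2/7$.

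The main difficulty in the lower bound is the middle regime. Compactness leaves few directions of appreciable negative curvature. We therefore need a long chain in low dimension, each link of which requires the solution of a new hard convex problem in one common subspace. Low-dimensional hard instances are known for first order oracles in fixed dimension [19, 26] and for second order oracles in logarithmic dimension [25]. The last line of the table is a result of that kind. To our knowledge, the first two lines are new for $\alpha>0$, and the lower bound in the second line is new even for $\alpha=0$.

Section 2 fixes the setting and gives examples. Section 3 presents the algorithm. Sections 4 and 5 contain the upper and lower bounds. Linear algebra, minimization of models and computation of centroids are not counted, and we make no claim about practical efficiency.

## 2 Functional analytic framework

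Let $(X,\|\cdot\|)$ be a real Hilbert space, identified with its dual, and let $|\cdot|$ be a norm on $X$ with $|v|\le\|v\|$. The *Gelfand numbers* of this pair are

$$c_n:=\inf_{\operatorname{codim}V<n}\ \sup_{v\in V,\ \|v\|\le1}|v|,$$

where $V$ ranges over closed subspaces.

### 2.1 Assumptions and model of computation

We assume that for some $\alpha\ge0$ and $C_0\ge1$

$$C_0^{-1}n^{-\alpha}\le c_n\le C_0n^{-\alpha}\qquad\forall n\ge1.\tag{1}$$

The upper bounds use only the right inequality. They therefore hold with the same constants on every conforming discretization of $X$. Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $C_0$.

Let $f:X\to\mathbb R$ be twice continuously differentiable, with gradient $f'_x$ and Hessian $H_x$. We write $f\in\mathcal F(\gamma,L,\Delta)$ if $f(0)-\inf f\le\Delta$ and, for all $x,y,v,w\in X$,

$$H_x(v,v)\ge-\gamma|v|^2,\tag{2}$$

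$$|(H_x-H_y)(v,w)|\le L\,|x-y|\,|v|\,|w|.\tag{3}$$

Here $\gamma\ge0$ and $L,\Delta>0$. Inequality (2) is the lower half of the Gårding-type condition in [21]. We prescribe no upper bound on $H_x$. Our hard instances have bounded Hessians, with a bound that depends on the parameters. Integration of (3) gives

$$\big|f(x+s)-f(x)-\langle f'_x,s\rangle-\tfrac12H_x(s,s)\big|\le\tfrac L6|s|^3,\qquad
|\langle f'_{x+s}-f'_x-H_xs,w\rangle|\le\tfrac L2|s|^2|w|.\tag{4}$$

In the upper bounds an *evaluation* at $x$ returns $(f(x),f'_x,H_x)$. In the lower bounds it may return the whole germ of $f$ at $x$. There an algorithm is any measurable, possibly randomized, rule for choosing evaluation points and an output. It knows both norms and all parameters.

For an accuracy $\varepsilon>0$ we set

$$K:=\frac{L\Delta^2}{\varepsilon^3},\qquad T:=\min\Big\{\max\Big\{1,\frac{\gamma\Delta}{\varepsilon^2}\Big\},\sqrt K\Big\},\qquad N_*:=T\Big(\frac K{T^2}\Big)^{\theta}.\tag{5}$$

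For $K\ge1$, the number $N_*$ is the entry of the table above.

### 2.2 Two geometric lemmas

The first lemma provides Hilbertian error models.

**Lemma 2.1.** *There is $C_1=C_1(\alpha,C_0)\ge1$ with the following property. For $n=2^J$ and $\bar c_n:=C_1n^{-\alpha}$ there is a positive semidefinite operator $A_n$ of finite rank such that*

$$|v|^2\le\bar c_n^{\,2}\big(\|v\|^2+\langle A_nv,v\rangle\big),\qquad\log\det(I+A_n)\le n.$$

*If $\alpha<1/2$, then in addition $\operatorname{tr}A_n\le n$.*

*Proof.* For $0\le k\le J$ choose $V_k$ of codimension less than $2^k$ on which $|v|\le2C_02^{-\alpha k}\|v\|$. Put $W_k:=V_0\cap\dots\cap V_k$, so that $W_0=X$. For $1\le i\le J$ let $P_i$ be the orthogonal projection onto $W_{J-i}\ominus W_{J-i+1}$. Its rank is less than $2n2^{-i}$, and

$$|v|\le2C_0n^{-\alpha}\Big(\|v\|+\sum_i2^{\alpha i}\|P_iv\|\Big).$$

Fix $\beta>\alpha$, with $\beta<1/2$ if $\alpha<1/2$, and set $A_n:=\eta\sum_i4^{\beta i}P_i$. Then

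$$\log\det(I+A_n)\le2n\sum_{i\ge1}2^{-i}\log(1+\eta4^{\beta i}),\qquad\operatorname{tr}A_n\le2n\eta\sum_{i\ge1}2^{(2\beta-1)i}.$$

For small $\eta=\eta(\alpha)>0$ the first expression is at most $n$, and so is the second if $\beta<1/2$. The bound on $|v|^2$ follows from the Cauchy–Schwarz inequality, since $\sum_i4^{(\alpha-\beta)i}<\infty$. □

The second lemma provides coordinates for hard instances. We call a linear map $\ell:X\to\mathbb R^n$ an *$(n,b,r)$-system* if $\|\ell(v)\|_r\le|v|$ for all $v$, and every $\zeta\in\{\pm1\}^n$ equals $\ell(v)$ for some $v$ with $\|v\|\le\sqrt n/b$.

**Lemma 2.2.** *The following holds for every pair of norms with positive Gelfand numbers.*

*(i) For every $k$ there are functionals $\ell_1,\dots,\ell_k$ and vectors $u_1,\dots,u_k$ with $|\ell_j(v)|\le|v|$, $\ell_i(u_j)=\delta_{ij}$ and $\|u_j\|\le2/c_k$.*

*(ii) There is an $(n,c_{2n}/4,\infty)$-system.*

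*(iii) If $|\cdot|$ comes from an inner product, there is an $(n,c_{2n}/2,2)$-system.*

*Proof.* (i) Let $S$ be the set of functionals bounded by $|\cdot|$. Fewer than $k$ functionals have a common kernel of codimension less than $k$. By the Hahn–Banach theorem, the supremum over $S$ of the distance to their span is therefore at least $c_k$.

Hence the supremum of the volumes of parallelepipeds spanned by $k$ elements of $S$ lies in $(0,1]$. Choose $\ell_1,\dots,\ell_k\in S$ attaining at least half of it. Each $\ell_j$ has distance at least $c_k/2$ from the span of the others, since otherwise an exchange would exceed the supremum. The dual basis in their span has the required norms.

(ii) Apply (i) with $k=2n$. The mean of $\|\sum\zeta_ju_j\|^2$ over all sign vectors is at most $8n/c_{2n}^2$. So at least $2^{2n-1}$ sign vectors satisfy $\|\sum\zeta_ju_j\|\le4\sqrt n/c_{2n}$. Since $2^{2n-1}>\sum_{i<n}\binom{2n}i$, the Sauer–Shelah lemma [20] yields $n$ indices on which these vectors realize all sign patterns.

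(iii) Choose successively $v_1,\dots,v_n$, orthogonal in both inner products, with $|v_j|=1$ and $\|v_j\|\le2/c_{2n}$. This is possible because each choice is subject to fewer than $2n$ linear conditions. Let $\ell_j$ be the weak inner product with $v_j$, and use Bessel's inequality. □

### 2.3 Examples

Both examples follow [21, Section 2.2].

**Semi-linear elliptic energies.** Let $\Omega\subset\mathbb R^d$ be a bounded domain with $d\le3$. Let $X=H^1_0(\Omega)$, and let $|\cdot|$ be a suitable multiple of the $L_3$-norm. The functional

$$f(u)=\int_\Omega\tfrac12\nabla u\cdot\nabla u+a(u(s),s)\,ds$$

satisfies (2) and (3) by Hölder's inequality if $a_{uu}$ is bounded below and Lipschitz continuous in $u$, uniformly in $s$. Condition (1) holds with

$$\alpha=\frac1d-\frac16,\qquad\text{so that}\qquad\theta=\frac d{3d+3}.$$

In the following verification constants may depend on $\Omega$. For the upper bound, cover $\Omega$ by fewer than $n$ non-overlapping cubes of side $h\le Cn^{-1/d}$. On functions with mean zero on each cube, the Sobolev–Poincaré inequality gives $|v|\le Ch^{1-d/6}\|v\|$.

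For the lower bound, take $2n$ scaled bumps $\phi_i$ with disjoint supports, $\|\phi_i\|=1$ and $|\phi_i|\ge cn^{-\alpha}$. A subspace of codimension less than $n$ meets their span in dimension at least $n$. The trace of the projection onto this intersection is at least $n$, so it contains a unit vector with some coefficient at least $1/\sqrt2$. Hence $c_n\ge cn^{-\alpha}$. Norming functionals of $n$ such bumps, with the same supports, form an $(n,cn^{-\alpha},3)$-system.

Our upper bounds apply to these energies. Our lower bounds concern the whole class defined by this pair of norms, not its subclass of integral functionals.

**Optimal control.** Let $f(u)=g(Su)+\frac\nu2\|u\|^2$, where $\nu\ge0$ and $S$ is an injective compact linear operator into a Hilbert space. Suppose that $g''$ is bounded below and Lipschitz continuous. Then (2) and (3) hold with $|v|=\|Sv\|/\|S\|$, and the $c_n$ are the normalized singular values of $S$. For the solution operator $S:L_2(\Omega)\to H^1_0(\Omega)$ of the Poisson problem, Weyl's law gives $\alpha=1/d$.

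## 3 Algorithmic framework

In this section $f$ is convex and satisfies (3). We want to compete with all points $u$ in a ball $\|u\|\le D$.

For a bounded self-adjoint operator $B\succeq I$ put $\|v\|_B:=\langle Bv,v\rangle^{1/2}$, with dual norm $\|\cdot\|_{B^{-1}}$. The model

$$m_y^{\omega,B}(s):=\langle f'_y,s\rangle+\tfrac12H_y(s,s)+\tfrac\omega6\|s\|_B^3$$

is continuous, coercive and strictly convex, so it has a unique minimizer.

The algorithm runs through the levels $n=1,2,4,\dots$, with parameters

$$\omega:=16L\bar c_n^{\,3},\qquad\delta_n:=16\,\omega D^3n^{-7/2},\qquad\rho:=D/\sqrt n,\qquad Q:=2^{1/\theta}.\tag{6}$$

Thus $\delta_n=CLD^3n^{-1/\theta}$ and $\delta_{n}=Q\delta_{2n}$.

There are two variants. In the first we put $B_0:=I+A_n$ and $A:=0$. In the second, which requires $\alpha<1/2$, we put $B_0:=I$ and $A:=A_n$. The operator $A$ enters only the analysis, so the second variant needs the constants $L,\alpha,C_0$ but not the weak norm. In both cases Lemma 2.1 gives

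$$|v|^2\le\bar c_n^{\,2}\big(\|v\|_{B_0}^2+\langle Av,v\rangle\big),\qquad\log\det B_0\le n,\qquad\operatorname{tr}(B_0^{-1}A)\le n.\tag{7}$$

Let $P$ be an intersection of finitely many half-spaces with non-empty interior. Take a finite dimensional subspace $V$ containing their normals. We write $z(P)$ for the mean of the Gaussian measure $\mathcal N(0,\rho^2I_V)$ conditioned on $P$. By the product structure of this measure, $z(P)$ does not depend on $V$.

**Algorithm 3.1.**

- Set $x\leftarrow\operatorname{argmin}m_0^{L,I}$.
- For $n=1,2,4,\dots$ *(outer loop)*, set $B\leftarrow B_0$ and $P\leftarrow X$. Then repeat the following $\lceil(2Q+3)n\rceil$ times *(inner loop)*.
  1. Set $z\leftarrow z(P)$, $\ y\leftarrow x+(z-x)/n$, $\ s\leftarrow\operatorname{argmin}m_y^{\omega,B}$.
  2. Set $g\leftarrow f'_{y+s}$, $\ r\leftarrow g-f'_y-H_ys$.
  3. *(Rejection.)* If $\|r\|_{B^{-1}}>\frac\omega4\|s\|_B^2$, set $B\leftarrow B(I+\Pi)$, where $\Pi$ is the $B$-orthogonal projection onto $\operatorname{span}\{s,B^{-1}r\}$.
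  4. *(Descent.)* Otherwise, if $f(y+s)\le f(x)-\delta_n/(2n)$, set $x\leftarrow y+s$.
  5. *(Cut.)* Otherwise set $P\leftarrow P\cap\{v:\langle g,v-z\rangle\le0\}$.

Each inner iteration costs two evaluations. Cuts through the centroid preserve non-empty interior, so the algorithm is well defined. We now bound the number of iterations of each type within one inner loop.

### 3.1 Corrections of the error model

Since $B\Pi$ is positive semidefinite, $B$ only increases during an inner loop.

**Lemma 3.2.** *An inner loop contains at most $2n/3$ rejections, and $\log\det B\le2n$ throughout.*

*Proof.* At a rejection $s\ne0$. Put $\hat s:=s/\|s\|_B$ and $\hat r:=B^{-1}r/\|r\|_{B^{-1}}$. Both are $B$-unit vectors, and (4) gives

$$4L\bar c_n^{\,3}=\frac\omega4<\frac{\langle r,\hat r\rangle}{\|s\|_B^2}\le\frac L2|\hat s|^2|\hat r|.$$

So one of them, say $v$, satisfies $|v|>2\bar c_n$. By (7) and $B_0\preceq B$ we get $\langle Av,v\rangle>3$.

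Extend $v$ to a $B$-orthonormal basis $(v_j)$ of the range of $\Pi$. The updated operator has the inverse $B^{-1}-\frac12\sum_jv_j\otimes v_j$. Hence the non-negative number $\operatorname{tr}(B^{-1}A)$ drops by more than $3/2$. Initially it is at most $n$, which proves the first claim.

Each rejection multiplies $\det B$ by at most $4$, and $n+\frac{2n}3\log4\le2n$. □

### 3.2 Cuts

A step that is not rejected and gives no descent separates $z$ from every good point, with a margin.

**Lemma 3.3.** *Suppose that a cut is made while $f(x)>f(u)+\delta_n$. Then $g\ne0$ and*

$$\langle g,z-u\rangle\ge2\rho\,\|g\|_{B^{-1}}.\tag{8}$$

*Proof.* Let $t:=\|s\|_B$. The optimality condition for $s$ reads $g=r-\frac\omega2tBs$. Since the step was not rejected,

$$-\langle g,s\rangle\ge\tfrac\omega4t^3,\qquad\|g\|_{B^{-1}}\le\tfrac{3\omega}4t^2.$$

Convexity, applied at $y+s$, gives

$$\big(1-\tfrac1n\big)f(x)+\tfrac1nf(u)\ge f(y+s)+\big\langle g,\tfrac1n(u-z)-s\big\rangle.$$

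Together with $f(y+s)>f(x)-\delta_n/(2n)$ this yields

$$\langle g,z-u\rangle>\frac{\delta_n}2+\frac{n\omega}4t^3.$$

In particular $g\ne0$ and $t>0$. By the inequality of arithmetic and geometric means and (6),

$$\frac{\langle g,z-u\rangle}{\|g\|_{B^{-1}}}\ge\frac{2\delta_n}{3\omega t^2}+\frac{nt}6+\frac{nt}6\ge\Big(\frac{\delta_nn^2}{2\omega}\Big)^{1/3}=2\rho.\qquad\square$$

We use two classical facts. First, a half-space containing the mean of a log-concave probability density has measure at least $1/e$ [14, Lemma 5.12]. Second, centered jointly Gaussian variables satisfy $\mathbb P(|Y_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|Y_i|\le t_i)$ [23].

**Lemma 3.4.** *Let $\|u\|\le D$. If $f(x)>f(u)+\delta_n$ throughout an inner loop, then it contains at most $4n$ cuts.*

*Proof.* Let $g_1,\dots,g_M$ be the normals of the cuts, and let $B$ and $P$ have their final values. Choose a finite dimensional $V$ containing $u$, all $g_i$ and the range of $B-I$. Put $\mathcal N:=\mathcal N(0,\rho^2I_V)$. The first fact gives $\mathcal N(P)\le(1-1/e)^M$.

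Consider the symmetric set

$$Z:=\{v\in V:\ |\langle g_i,v\rangle|\le2\rho\|g_i\|_{B^{-1}}\ \forall i\}.$$

The dual norms only decrease during the loop, so (8) implies $u+Z\subset P$. By symmetry of $Z$,

$$\mathcal N(u+Z)=e^{-\|u\|^2/(2\rho^2)}\int_Z\cosh\big(\langle u,v\rangle/\rho^2\big)\,d\mathcal N(v)\ge e^{-n/2}\mathcal N(Z).$$

The density of $\mathcal N$ is at least $(\det B)^{-1/2}\ge e^{-n}$ times that of $\mathcal N(0,\rho^2B^{-1})$ on $V$. Under the latter measure each inequality defining $Z$ allows two standard deviations, and so has probability at least $0.95$. The second fact yields

$$(1-1/e)^M\ge e^{-3n/2}\,0.95^M.$$

Since $\log\big(0.95/(1-1/e)\big)>0.4$, we obtain $M\le4n$. □

## 4 Upper complexity bounds

### 4.1 Convex functionals

**Theorem 4.1.** *Assume the right inequality of (1). Let $f$ be convex and satisfy (3). After $N\ge1$ evaluations the current iterate of Algorithm 3.1 satisfies*

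$$f(x)\le\inf_{\|u\|\le D}f(u)+CLD^3N^{-7/2-3\alpha}.$$

*Proof.* Fix $u$ with $\|u\|\le D$. By (4), the first iterate satisfies

$$f(x)\le f(0)+m_0^{L,I}(x)\le f(0)+m_0^{L,I}(u)\le f(u)+\tfrac13LD^3\le f(u)+Q\delta_1.$$

Suppose that level $n$ starts with $f(x)\le f(u)+Q\delta_n$ and ends with $f(x)>f(u)+\delta_n$. Then it contains at most $2(Q-1)n$ descent steps. By Lemmas 3.2 and 3.4 it has fewer than $(2Q+3)n$ iterations, a contradiction.

By induction, every level ends with $f(x)\le f(u)+\delta_n$. The levels up to $n$ cost at most $Cn$ evaluations in total. □

By translation we may center the ball anywhere. Restarts then lead into the region of quadratic convergence of Newton's method.

**Corollary 4.2.** *In addition, let $H_x(v,v)\ge\mu\|v\|^2$ with $\mu>0$. Suppose that a point within distance $D$ of the minimizer $x_*$ is known. Then $C(1+LD/\mu)^\theta$ evaluations suffice to find $x$ with $\|x-x_*\|\le\min\{D,\mu/L\}$.*

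*Proof.* Let $D_j:=2^{-j}D>\mu/L$ be the current bound on the distance. By Theorem 4.1, $C(LD_j/\mu)^\theta$ evaluations reduce the optimality gap to $\mu D_j^2/8$, and hence the distance to $D_{j+1}$. The costs form a geometric series. □

### 4.2 Non-convex functionals

We use the familiar reduction to convex problems by proximal terms (cf. [4]).

**Theorem 4.3.** *Assume the right inequality of (1), and let $K\ge1$. There is a deterministic algorithm that finds, for every $f\in\mathcal F(\gamma,L,\Delta)$, a point with $\|f'_x\|\le\varepsilon$ using at most $CN_*$ evaluations. If $\alpha<1/2$, it needs the parameters $\gamma,L,\Delta,\varepsilon,\alpha,C_0$ but no further knowledge of the weak norm.*

*Proof.* Suppose first that $T<\sqrt K$. Put $\mu:=T\varepsilon^2/\Delta\ge\gamma$ and $D:=\varepsilon/(5\mu)$, so that $LD/\mu=K/(5T^2)$. Starting from $x_0=0$, consider

$$f_k:=f+\mu\|\cdot-x_k\|^2.$$

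This functional is $\mu$-strongly convex and satisfies (3). By Theorem 4.1, $C(K/T^2)^\theta$ evaluations yield $x$ with

$$f_k(x)\le\inf_{\|u-x_k\|\le D}f_k(u)+\mu D^2/4.$$

If $f(x)\le f(x_k)-\mu D^2/4$, we set $x_{k+1}:=x$. Since $\mu D^2/4=\Delta/(100T)$, this happens at most $100T$ times.

Otherwise the minimizer $p$ of $f_k$ satisfies $\|p-x_k\|\le D$. Indeed, if it did not, the point $u$ at distance $D$ from $x_k$ on the segment to $p$ would satisfy $f_k(u)\le f(x_k)-\mu D^2/2$ by strong convexity. The test would then have succeeded.

Corollary 4.2 now gives $x'$ with $\|x'-p\|\le\varrho:=\min\{D,\mu/L\}$. By (4), one Newton step for $f_k$ leads to $x''$ with $\|x''-p\|\le\varrho/2$ and

$$\|(f_k)'_{x''}\|\le\tfrac L2(3\varrho/2)^2\le\tfrac98\mu D.$$

Thus $\|f'_{x''}\|\le\frac98\mu D+3\mu D\le\varepsilon$. The total cost is at most $CT(K/T^2)^\theta$.

If $T=\sqrt K$, the classical argument [18] applies. By Ekeland's principle there is $s$ with $m_x^{2L,I}(s)\le0$ at which the gradient of this model has norm at most $\varepsilon/2$. Then (4) gives

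$$f(x+s)\le f(x)-\tfrac L6\|s\|^3,\qquad\|f'_{x+s}\|\le\tfrac\varepsilon2+\tfrac{3L}2\|s\|^2.$$

Each step that misses the accuracy $\varepsilon$ lowers $f$ by at least $c\varepsilon^{3/2}/\sqrt L$. So $C\sqrt K=CN_*$ steps suffice. □

## 5 Lower complexity bounds

We construct random functionals on which every deterministic algorithm fails with probability at least $1/2$. Averaging over the random seed then gives the same conclusion for every randomized algorithm on some fixed functional.

### 5.1 A smooth maximum with hidden arguments

Smoothed maxima of affine functions are a standard source of lower bounds [17, 11, 8]. We need a smoothing that is convex and local, with derivative bounds independent of the dimension.

Fix $n\ge2$ and $4\le r<\infty$. For $y\in\mathbb R^M$ define

$$G(y):=\max y-\int_{-\infty}^{\max y}\Phi(S(y,t))\,dt,\qquad S(y,t):=\sum_a\big(n(y_a-t)\big)_+^r,\qquad\Phi(S):=(1-S)_+^4.$$

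We call a coordinate $y_a$ *active* if $y_a\ge\max y-1/n$.

**Lemma 5.1.** *The function $G$ is convex and of class $C^3$, and $\max y-1/n\le G(y)\le\max y$. Its gradient is a probability vector. Deleting coordinates that are inactive at $y$ does not change $G$ near $y$. With respect to $\|\cdot\|_r$, the multilinear forms $G''$ and $G'''$ have norms at most $16r^2n$ and $64r^3n^2$.*

*Proof.* The integrand vanishes for $t\le\max y-1/n$. This gives the bounds on $G$ and the claim on inactive coordinates.

For $t\ge\max y$ the integrand equals $1$. So we may replace both occurrences of $\max y$ in the definition by any larger constant, and differentiate under the integral sign. This shows $G\in C^3$, $\partial_aG\ge0$, and $\partial_a\partial_{a'}G\le0$ for $a\ne a'$.

Moreover $G(y+t\mathbf 1)=G(y)+t$. Hence the entries of the gradient sum to $1$ and the rows of the Hessian sum to $0$. The Hessian is therefore diagonally dominant with non-negative diagonal, and thus positive semidefinite.

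Where $S\le1$, Hölder's inequality bounds the $j$-th derivative of $S$ with respect to $y$ by $(rn)^j$, for $j\le3$. On $[0,1]$ the first three derivatives of $\Phi$ are bounded by $4$, $12$ and $24$. Only a $t$-interval of length $1/n$ contributes, and the chain rule gives the stated bounds. □

A *block* consists of $n$ pairs $(\sigma_i,E_i)$. The $\sigma_i$ are uniform signs, the $E_i$ are exponentially distributed with mean $1$, and all are independent. We call a block *regular* if at least $n/2$ of the $E_i$ are at most $1$. By Hoeffding's inequality this fails with probability at most $e^{-n/30}$.

A *probe* with a vector $v\in\mathbb R^n$ discloses pairs as follows. Put $Z_i:=|v_i|-E_i$. Disclose the hidden pairs in order of decreasing $Z_i$, until an index $j$ with $\sigma_jv_j\ge0$ is found or none is left. If $j$ is found, also disclose all pairs with $Z_i\ge Z_j-1/n$. Random signs are used similarly in [2], and exponential shifts are used to control near ties in [15].

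**Lemma 5.2.** *Let independent blocks be probed successively. The choice of block and vector may depend on the data disclosed so far and on independent random variables. Then each probe has the following properties.*

*(i) Afterwards, each hidden index $i$ of the probed block satisfies $\sigma_iv_i-E_i<\max_j(\sigma_jv_j-E_j)-1/n$.*

*(ii) The expected number of newly disclosed pairs is at most $3$.*

*(iii) The probability that the block is regular, has fewer than $n/4$ disclosed pairs before the probe, and satisfies $\max_i(\sigma_iv_i-E_i)<-1$ is at most $2^{-n/4}$.*

*Proof.* Claim (i) follows from $\sigma_iv_i-E_i\le Z_i<Z_j-1/n$ and $Z_j=\sigma_jv_j-E_j$.

At every stage, the disclosed data restrict the hidden pairs only through a separate lower threshold for each $E_i$. Conditionally on these data, the hidden variables are thus still independent. The signs are uniform, and each $E_i$ exceeds its threshold by an exponential variable of mean $1$.

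Each disclosure in the first part of a probe ends that part with conditional probability at least $1/2$. This contributes at most $2$ in expectation. Afterwards the threshold of each hidden $E_i$ is at least $|v_i|-Z_j$. So it is disclosed in the second part with probability at most $1/n$. This proves (ii).

For (iii), condition in addition on all $E_i$. Under the first two conditions at least $n/4$ hidden indices have $E_i\le1$. The third condition requires $\sigma_iv_i<0$ for all of them. □

### 5.2 Convex functionals

**Theorem 5.3.** *Assume (1), and let $L,D>0$ and $N\ge2$. For every algorithm with $N$ evaluations there is a convex $f$, satisfying (3) and having a minimizer of norm at most $D$, such that with probability at least $1/2$ the output satisfies*

$$f(x)-\min f\ge cLD^3N^{-7/2-3\alpha}(\log N)^{-3}.$$

*The logarithm can be omitted if $|\cdot|$ comes from an inner product. It can also be omitted for the pair $(H_0^1,L_3)$ of Section 2.3, with $c$ depending on $\Omega$.*

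*Proof.* Let $n:=100N$. By Lemma 2.2(ii) and $\|\cdot\|_{\log n}\le e\|\cdot\|_\infty$ on $\mathbb R^n$, there is an $(n,b,r)$-system $\ell$ with $b=cn^{-\alpha}$ and $r=\log n$. In the two special cases we may take $r=4$.

Put $v(x):=\sqrt n\,\ell(x)/b$. Every sign vector is the image under $v$ of a point of the unit ball. With one random block define

$$f_0(x):=G\big(-4,\ \sigma_1v_1(x)-E_1,\dots,\sigma_nv_n(x)-E_n\big)+\tfrac1{16}\|x\|^2.$$

By Lemma 5.1, $f_0$ is $\frac18$-strongly convex and satisfies (3) with the constant $L_0:=64r^3n^{7/2}b^{-3}$. There is $x$ with $v(x)=-4\sigma$ and $\|x\|\le4$, so $\min f_0\le-3$. Since $G\ge-5$, the minimizer has norm at most $6$, and $f_0(0)-\min f_0\le5$.

Accompany each evaluation at $x$ by a probe with $v(x)$. By Lemmas 5.1 and 5.2(i), the disclosed pairs determine the answer. By Markov's inequality, the probability that $n/4$ or more pairs have been disclosed after $N$ probes is at most $0.12$.

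Apply Lemma 5.2(iii) to one more probe at the output $x$. With probability at least $0.88-e^{-n/30}-2^{-n/4}\ge1/2$ we get $f_0(x)\ge-2$. By strong convexity this implies

$$f_0(x)-\min f_0\ge1,\qquad\|(f_0)'_x\|\ge\tfrac12.\tag{9}$$

Finally take $f:=af_0(\cdot/\beta)$ with $\beta:=D/6$ and $a:=L\beta^3/L_0$. □

If we choose instead $a:=\Delta/5$ and $\beta:=a/(4\varepsilon)$, then $f\in\mathcal F(0,L,\Delta)$ as soon as $1600L_0\le K$. By (9) the gradient at the output has norm at least $2\varepsilon$. This proves the following.

**Corollary 5.4.** *Assume (1), and let $K$ be sufficiently large. Every algorithm with at most $cK^\theta(\log K)^{-3\theta}$ evaluations returns, for some $f\in\mathcal F(0,L,\Delta)$, a point with $\|f'_x\|>\varepsilon$ with probability at least $1/2$.*

### 5.3 A chain of convex problems

We now force an algorithm to solve about $2^m$ independent problems of the preceding kind. They share the variables $v\in\mathbb R^n$. A binary counter, encoded in few additional variables $w$, selects the current problem. The direction in which the counter advances stays invisible until that problem is solved. Hidden directions and the retraction onto a ball are devices from [5].

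Let $m\ge2$ and $\Lambda:=m+\log n$. With a sufficiently large absolute constant $C_2$ we assume

$$n\ge C_2m,\qquad k:=\lceil C_2\Lambda\rceil.\tag{10}$$

**The counter.** Take a complete binary tree whose leaves have height $0$ and whose root has height $m$. The left and right children of a node $\nu$ are $\nu0$ and $\nu1$. Let $w=(w_0,\dots,w_m)\in(\mathbb R^k)^{m+1}$ and $R_h:=2^{h/2}$. Each node $\nu$, of height $h$, receives an independent uniform vector $\xi_\nu\in\{\pm k^{-1/2}\}^k$, and we put

$$s_\nu(w):=\xi_\nu\cdot\frac{w_h}{\sqrt{R_h^2+\|w_h\|_2^2}}\in(-1,1).$$

Fix smooth monotone functions $\varphi,\chi_0,\chi_1:\mathbb R\to[0,1]$ such that:

- $\varphi=0$ on $(-\infty,\frac14]$ and $\varphi=1$ on $[\frac12,\infty)$;
- $\chi_0=1$ on $(-\infty,\frac14]$ and $\chi_0=0$ on $[\frac13,\infty)$;
- $\chi_1=0$ on $(-\infty,\frac25]$ and $\chi_1=1$ on $[\frac12,\infty)$.

Let $C_3:=12\|\varphi'\|_\infty\max_j\|\chi_j'\|_\infty$. Fix also a smooth non-decreasing $\psi$ with $\psi=0$ on $(-\infty,\frac18]$ and $\psi'\ge1+2C_3$ on $[\frac14,\frac12]$.

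Put $q:=\lceil2\log_2m\rceil$. The *gate* $\Gamma(\nu)$ of an inner node of height $h$ consists of the first $\min\{q,h\}$ nodes of the path $\nu0,\nu01,\nu011,\dots$. Set $g_\nu:=\prod_{\nu'\in\Gamma(\nu)}\varphi(s_{\nu'})$.

Let $M_0:=0$ and $M_h:=2M_{h-1}+(2+\psi(1))R_h$. Define $U_\nu:=0$ for leaves and, for inner nodes of height $h$,

$$U_\nu:=\big(1-\varphi(s_\nu)\big)\big(U_{\nu0}+R_hg_\nu(1+s_\nu)\big)+\varphi(s_\nu)\big(M_{h-1}+2R_h+U_{\nu1}\big)+R_h\psi(s_\nu).\tag{11}$$

By induction $0\le U_\nu\le M_h\le C2^h$. Thus the factor multiplying $\varphi(s_\nu)$ is at least the factor multiplying $1-\varphi(s_\nu)$. Regarding the $s_\nu$ as independent variables, we get

$$\frac{\partial U_\nu}{\partial s_\nu}\ge R_h\Big(\big(1-\varphi(s_\nu)\big)g_\nu+\psi'(s_\nu)\Big).\tag{12}$$

**The functional.** For a leaf $\lambda$, let $\chi_\lambda$ be the product over its strict ancestors $\nu$ of $\chi_0(s_\nu)$ or $\chi_1(s_\nu)$, according as the path to $\lambda$ turns left or right at $\nu$. The supports of the $\chi_\lambda$ are pairwise disjoint.

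Each leaf receives an independent block $(\sigma_{\lambda,i},E_{\lambda,i})_{i\le n}$. Let $y(w,v)$ have the coordinates

$$\begin{aligned}
y_*&:=-\sum_\lambda\varphi(\chi_\lambda-\tfrac12)(1+s_\lambda)\ \in[-2,0],\\
y_{i,\pm}&:=\pm2v_i-14,\\
y_{\lambda,i}&:=\sigma_{\lambda,i}v_i-E_{\lambda,i}+12\varphi(\chi_\lambda)-10.
\end{aligned}$$

Let $r$ be the logarithm of the number of these coordinates. Then $4\le r\le C\Lambda$ and $\|\cdot\|_r\le e\|\cdot\|_\infty$. We define

$$F(w,v):=-U_{\rm root}(w)+2G\big(y(w,v)\big)+\frac14\sum_{h=0}^m\sqrt{R_h^2+\|w_h\|_2^2}.\tag{13}$$

Averaging $y_*$ and the larger of $y_{i,\pm}$ gives $\max y\ge|v_i|-8$. Consequently,

$$\chi_\lambda(w)=0\quad\Longrightarrow\quad\text{all }y_{\lambda,i}\text{ are inactive.}\tag{14}$$

**Lemma 5.5.** *We have $F(0)-\inf F\le C2^m$. The second derivative of $F$ in direction $(\delta w,\delta v)$ is at least $-Cm^5\|\delta w\|_2^2$. Its third derivative has norm at most $C\Lambda^6n^2$ with respect to $\|\delta w\|_2+\|\delta v\|_\infty$.*

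*Proof.* The first claim follows from $F\ge-M_m-6$ and $F(0)\le CR_m$.

For $j\le3$ and $\nu$ of height $h$, the $j$-th derivative of $s_\nu$ is bounded by $CR_h^{-j}$, independently of $k$. That of $g_\nu$ is bounded by $C(q2^{q/2}/R_h)^j\le Cm^{2j}R_h^{-j}$.

Let $d_j(h)$ be the supremum of the norms of the $j$-th derivatives of the $U_\nu$ of height $h$. In (11) the children enter through a convex combination. So Leibniz' rule gives

$$d_j(h)\le d_j(h-1)+C\sum_{i<j}R_h^{i-j}d_i(h-1)+Cm^{2j}R_h^{2-j}.$$

Starting from $d_0(h)\le CR_h^2$, we obtain in turn $d_1(h)\le Cm^2R_h$, $d_2(h)\le Cm^5$ and $d_3(h)\le Cm^6$.

Each coordinate of $y$ is the sum of a linear function of $v$, of norm at most $2$ with respect to $\|\cdot\|_\infty$, and a function of $w$ whose $j$-th derivative is bounded by $Cm^j$. For $y_*$ this uses disjointness of the supports. In $(G\circ y)''=G''(y',y')+G'y''$ the first term is non-negative, and the second is at least $-Cm^2\|\delta w\|_2^2$.

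The last sum in (13) is convex with bounded third derivative. The chain rule and Lemma 5.1 complete the proof. □

Next we show that $F$ has no small gradients until the counter reaches the root.

**Lemma 5.6.** *Let $s_{\rm root}(w)\le1/2$. Then $\|\partial_wF(w,v)\|_2\ge1/32$, or $\partial_vF(w,v)\cdot\zeta\ge1$ for some $\zeta\in\{\pm1\}^n$.*

*Proof.* *Step 1: the variables $v$.* Active coordinates exceed $-3$. Hence $\pm v_i>5$ if $y_{i,\pm}$ is active, and $\sigma_{\lambda,i}v_i>-5$ if $y_{\lambda,i}$ is active. By (14), at most one leaf has active coordinates.

So all active coordinates that depend on $v_i$ have slopes of a common sign $\zeta_i$ and of modulus at least $1$. With $p_*:=\partial G/\partial y_*$ we obtain $\partial_vF\cdot\zeta\ge2(1-p_*)$. We may therefore assume $p_*\ge1/2$.

*Step 2: a walk in the tree.* Start at the root. At an inner node $\nu$ go left if $s_\nu<1/4$, go right if $s_\nu>1/2$, and stop otherwise. Regard $\tilde F:=-U_{\rm root}+2G(y)$ as a function of the $s_\nu$.

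Let $\nu$ be any node on the walk, and let $h$ be its height. Near the given point, $U_{\rm root}$ is the sum of three parts: $U_\nu$, a function of the variables of the strict ancestors of $\nu$, and the terms $R_{h'}g_{\nu'}(1+s_{\nu'})$ of those ancestors $\nu'$, of height $h'$, at which the walk turned left. The latter terms are non-decreasing in $s_\nu$.

If such a gate $\Gamma(\nu')$ contains a node of height $h$ other than $\nu$, then the walk turned left at some node of this gate. In that case $g_{\nu'}$ vanishes locally. Likewise, $\chi_\lambda$ vanishes locally unless $\lambda$ lies in the subtree of $\nu$.

Hence $s_\nu$ is the only variable of height $h$ on which $\tilde F$ depends locally, and $\partial U_{\rm root}/\partial s_\nu\ge\partial U_\nu/\partial s_\nu$. We claim that some node on the walk satisfies

$$s_\nu\le\tfrac12,\qquad-\partial\tilde F/\partial s_\nu\ge R_h.\tag{15}$$

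There are three cases.

- The walk stops at an inner node $\nu$. Every coordinate of $y$ has derivative at most $C_3$ in modulus with respect to $s_\nu$. So (15) follows from (12) and the choice of $\psi$.
- The walk reaches a leaf $\lambda$ with $s_\lambda\le1/2$. Locally $\chi_\lambda=1$ and $y_*=-(1+s_\lambda)$. Thus $-\partial\tilde F/\partial s_\lambda\ge2p_*\ge R_0$.
- The walk reaches a leaf $\lambda$ with $s_\lambda>1/2$. It turned left at the root, so there is a last left turn $\nu$. Then $g_\nu=1$ and $\varphi(s_\nu)=0$, and $y$ is locally independent of $s_\nu$. Again (12) gives (15).

*Step 3: the variables $w$.* For a node as in (15) put $z:=w_h/\sqrt{R_h^2+\|w_h\|_2^2}$, $\xi:=\xi_\nu$ and $s:=\xi\cdot z\le1/2$. By the chain rule,

$$\partial_{w_h}F=-a(\xi-sz)+\tfrac14z\qquad\text{with}\quad a\ge\sqrt{1-\|z\|_2^2}.$$

Therefore

$$\partial_{w_h}F\cdot(z-\xi)=a\big[1-s^2-s(1-\|z\|_2^2)\big]+\tfrac14(\|z\|_2^2-s).$$

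The bracket is non-negative. If $\|z\|_2^2\ge3/4$, the last term is at least $1/16$. Otherwise $a\ge1/2$, the bracket is at least $1/4$, and $\|z\|_2^2-s\ge s^2-s\ge-1/4$. In both cases the right hand side is at least $1/16$. Since $\|z-\xi\|_2\le2$, the claim follows. □

It remains to show that the counter cannot be advanced quickly.

**Lemma 5.7.** *Let a deterministic algorithm evaluate $F$ at $N\le2^mn/1000$ points. With probability at least $1/2$, all of them satisfy $s_{\rm root}<1/8$.*

*Proof.* We run the algorithm against a simulated oracle. It keeps a set of *open* nodes, which is initially empty.

*Step 1: the simulation.* Given $(w,v)$, replace $s_\nu$ by $0$ for every node that is not open. If some $\chi_\lambda(w)$ is then positive, probe the block of $\lambda$ with $v$. Delete all coordinates $y_{\lambda,i}$ that belong to hidden pairs, and return the germ of the resulting function (13).

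Afterwards open every leaf with at least $n/4$ disclosed pairs. Then, repeatedly, open every inner node whose gate consists of open nodes. The answers depend only on disclosed pairs and on the vectors $\xi_\nu$ of open nodes. In particular, Lemma 5.2 applies.

*Step 2: correctness.* Call an evaluation *bad* if one of the following holds.

(a) $s_\nu(w)\ge1/8$ for some node that is not open.

(b) The probed leaf $\lambda$ is not open and $\max_i(\sigma_{\lambda,i}v_i-E_{\lambda,i})<-1$.

We show that every other evaluation is answered with the true germ of $F$.

If $\nu$ is not open, then near $w$ the functions $\varphi,\psi,\chi_0,\chi_1$ take the same values at $s_\nu$ as at $0$. If such a $\nu$ is an inner node, then some node of its gate is not open. So the factor $1+s_\nu$ in (11) is multiplied by zero. Thus $U_{\rm root}$ and all $\chi_\lambda$ are simulated correctly. The deleted coordinates are inactive by Lemma 5.2(i) and (14).

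The germ of $y_*$ can be wrong only if $\chi_\lambda(w)\ge3/4$ for a leaf that is not open. Then $\varphi(\chi_\lambda)=1$, and since (b) fails, some disclosed coordinate $y_{\lambda,i}$ is at least $1$. So $y_*\le0$ is inactive in both the true and the simulated function.

*Step 3: bad evaluations are unlikely.* As long as $\nu$ is not open, the simulation does not depend on $\xi_\nu$. By Hoeffding's inequality, (a) occurs for a given node and evaluation with probability at most $e^{-k/128}$. Together with Lemma 5.2(iii), the probability of any bad evaluation is at most

$$N2^{m+1}e^{-k/128}+2^me^{-n/30}+N2^{-n/4}.$$

By (10) this is at most $1/4$.

*Step 4: opening the root is expensive.* Assign to a leaf the set consisting of itself, and to an inner node the union of the sets assigned to its gate nodes. If a node is open, so are all leaves in its set.

The set of an inner node lies in the subtree of its left child. Hence these unions are disjoint, and the cardinalities $n_h$ at height $h$ satisfy

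$$n_0=1,\qquad n_h=n_{h-1}+\dots+n_{h-\min\{q,h\}}.$$

In particular $n_h=2^{h-1}$ for $1\le h\le q$. For $t:=2-1/m$ we have $t^q\ge m$, and so $t^{-1}+\dots+t^{-q}\ge1$. Induction gives $n_h\ge t^{h-1}$, and therefore $n_m\ge2^{m-2}$.

Opening the root thus requires at least $2^mn/16$ disclosed pairs. By Lemma 5.2(ii) this has probability at most $48N/(2^mn)<1/4$.

With probability at least $1/2$, no evaluation is bad and the root is never opened. Then the simulated run is the true run, and failure of (a) at the root is the assertion. □

### 5.4 Non-convex functionals

**Theorem 5.8.** *Assume (1). There are constants $K_0$ and $C$, depending only on $\alpha$ and $C_0$, such that the following holds for all $\gamma\ge0$ and $L,\Delta,\varepsilon>0$ with $K\ge K_0$. Every randomized algorithm with at most*

$$N_*/(\log K)^C$$

*evaluations returns, for some $f\in\mathcal F(\gamma,L,\Delta)$, a point with $\|f'_x\|>\varepsilon$ with probability at least $1/2$.*

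*Proof.* *Step 1: transfer to $X$.* Apply Lemma 2.2(i) with $k':=k(m+1)$ to obtain functionals $\tilde\ell_j$ and vectors $u_j$. The projection $\Pi x:=\sum_j\tilde\ell_j(x)u_j$ satisfies

$$|\Pi x|\le\|\Pi x\|\le(2k'/c_{k'})|x|\le C\Lambda^C|x|.$$

Its kernel has codimension $k'$, so the $j$-th Gelfand number of the kernel is at least $c_{j+k'}$. Lemma 2.2(ii) gives an $(n,b,\infty)$-system $\ell$ on the kernel with $b=c_{2n+k'}/4$. Define

$$w(x):=\frac{2\sqrt{k'}}{c_{k'}}\big(\tilde\ell_j(x)\big)_j,\qquad v(x):=\frac{\sqrt n}b\,\ell(x-\Pi x),\qquad f_0(x):=F\big(w(x),v(x)\big).$$

By (1),

$$\|w(x)\|_2\le C\Lambda^C|x|,\qquad\|v(x)\|_\infty\le C\Lambda^Cn^{1/2+\alpha}|x|.$$

Since $2+3(\frac12+\alpha)=1/\theta$, Lemma 5.5 yields a constant $C_4$ with

$$f_0\in\mathcal F\big(C\Lambda^C,\ C\Lambda^Cn^{1/\theta},\ C_42^m\big).$$

The image of the unit ball of $X$ under $(w,v)$ contains all $(\delta w,0)$ with $\|\delta w\|_2\le1$, and all $(0,\zeta)$ with $\zeta\in\{\pm1\}^n$. By Lemma 5.6 we therefore have $\|(f_0)'_x\|\ge1/32$ whenever $s_{\rm root}\le1/2$.

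Count the output as one more evaluation. By Lemma 5.7, an algorithm with at most $2^mn/1000-1$ evaluations returns such a point with probability at least $1/2$.

*Step 2: scaling.* Let $f:=af_0(\cdot/\beta)$ with $a:=\Delta/(C_42^m)$ and $\beta:=a/(64\varepsilon)$. The lower bound on the gradient becomes $2\varepsilon$, and

$$f\in\mathcal F\Big(C\Lambda^C\,\frac{2^m\varepsilon^2}\Delta,\ \ C\Lambda^C\,\frac{4^mn^{1/\theta}\varepsilon^3}{\Delta^2},\ \ \Delta\Big).$$

Suppose that $2^m\le K$ and $n\le K$, so that $\Lambda\le3\log K$. Put $\Theta:=(\log K)^p$ with a sufficiently large constant $p\ge2/\theta$. For large $K$ we then have $f\in\mathcal F(\gamma,L,\Delta)$, provided that

$$\Theta\,2^m\le\gamma\Delta/\varepsilon^2,\qquad\Theta\,4^mn^{1/\theta}\le K.\tag{16}$$

*Step 3: choice of $m$ and $n$.* If $T<4\Theta$, then $N_*\le4\Theta K^\theta$, and Corollary 5.4 gives the result.

Otherwise $4\Theta\le T\le\gamma\Delta/\varepsilon^2$. Choose $m\ge2$ with $T/(2\Theta)<2^m\le T/\Theta$, and put

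$$n:=\big\lfloor(\Theta K/T^2)^\theta\big\rfloor.$$

Then $2^m\le K$, $n\le K$, and (16) holds. Since $T^2\le K$, we have $n\ge\lfloor(\log K)^2\rfloor$, so (10) holds for large $K$. Finally,

$$\frac{2^mn}{1000}-1\ \ge\ \frac c\Theta\,T\Big(\frac K{T^2}\Big)^\theta=\frac{cN_*}\Theta.\qquad\square$$

Theorems 4.3 and 5.8 together establish the table in Section 1.
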